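\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbf E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\inte}{int}

\title{Derivatives of Gaussian probability contents as face integrals:
compact families of half-spaces and rough random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koyama expressed the mixed derivatives of the normal probability content of a
polyhedron in general position as integrals over its faces. We extend this
formula, at every order, to the probability $\varphi(b)$ that a continuous
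Gaussian process on a compact metric space stays below a continuous function
$b$. The extension assumes general position and directions with disjoint
supports. We then remove the restriction on supports for a class of rough
fields of index $\theta\in(0,1)$, which includes Mat\'ern fields and
fractional Brownian fields away from the origin. For these fields, every
derivative in H\"older directions of exponent greater than $\theta$ is a
finite sum of face integrals, and the face integrals satisfy a continuous
version of Koyama's Pfaffian equation. It follows that $\varphi$ is of class
$C^m$ on the H\"older space $C^\gamma$ if $\gamma>(1-1/m)\theta$. When the
parameter set is a cube, this fails for $\gamma<(1-1/m)\theta$, so that
$\varphi$ is infinitely differentiable exactly when $\gamma\geq\theta$.

\noindent{\bf Keywords:}
Face Integral, Pfaffian Equation, Gaussian Surface Measure,
Boundary Crossing Probability
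\end{abstract}

\section{Introduction}
The probability content of a polyhedron under a normal distribution is the
probability that finitely many jointly Gaussian variables stay below given
levels. Its derivatives with respect to the levels are the unknowns of the
differential system used by the holonomic gradient method \cite{hgd}.
Koyama \cite{koyama-module} obtained this system, a Pfaffian equation, for
polyhedra in general position, extending a recurrence of Plackett
\cite{plackett}. The main theorem of \cite{koyama} identifies the unknowns:
the derivative with respect to $k$ distinct levels is the Gaussian integral
over a face of codimension $k$, divided by the square root of a Gram
determinant. Related results for finitely many inequalities appear in
\cite{ksw} and \cite{henrion-romisch}. Estimates for derivatives of low order
are given in \cite{fklz} and \cite{cckk}; the bounds for face integrals in
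\cite{fklz} involve the number of inequalities and the angles between them.

For a Gaussian process $X$ the corresponding quantity is
\[
\varphi(b)=\Pr\bigl(X(t)\leq b(t)\text{ for all }t\in T\bigr).
\]
It is the content of an intersection of infinitely many half-spaces, with
arbitrarily small angles, in a space whose dimension is usually infinite.
Its first derivative along constant functions was studied by Tsirelson
\cite{tsirelson}, and its higher derivatives along constants, for smooth
processes, by Aza\"is and Wschebor \cite{azais}. First-order formulas for
infinite systems driven by a finite Gaussian vector are given in
\cite{probust}. For one-dimensional diffusions and $b\in C^2$, Liang and
Borovkov \cite{liang} found the first derivative in $C^2$ and
Cameron--Martin directions. Measures on paths which touch a barrier occur in
the integration by parts formulas of \cite{zambotti} and \cite{conditioned},
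and a singular second derivative of the Brownian maximum is studied in
\cite{trevisan}. To our knowledge, the face formula of arbitrary order has not
been available for general continuous processes, and the order of
differentiability of $\varphi$ on H\"older spaces has not been determined.

We prove three results. First, Koyama's formula holds at every order for a
continuous Gaussian process on a compact metric space, provided that the
region is in general position and the directions have disjoint supports
(Theorem \ref{thm:face}). Disjoint supports play the role of distinct levels,
and the case of finite $T$ gives the theorem of \cite{koyama}. The paths, the
function $b$ and the directions need only be continuous.

When the supports overlap, curvature can contribute terms which are absent for
polyhedra. Our second result is that this does not happen for the rough fields
of index $\theta\in(0,1)$ defined in Section \ref{sec:rough}. This class
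contains the stationary Ornstein--Uhlenbeck process, Mat\'ern fields of
smoothness $\theta$, and fractional Brownian fields on compact sets not
containing the origin. For these fields, at every continuous $b$, all
derivatives in H\"older directions of exponent greater than $\theta$ are
finite sums of face integrals. The coefficients are the same as for a
polyhedron, and the Pfaffian equation survives with sums replaced by integrals
(Theorem \ref{thm:pfaff}).

Third, for the same fields, $\varphi$ is of class $C^m$ along $C^\gamma(T)$
when $\gamma>(1-1/m)\theta$, and on a cube this exponent cannot be lowered
(Theorem \ref{thm:sharp}). We do not decide the case of equality. Smoothness
along the Cameron--Martin space follows from a change of measure, but that
argument does not reach these directions. For a Mat\'ern field on a cube in
$\R^N$, the Cameron--Martin space requires $\theta+N/2$ derivatives in $L^2$,
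whereas we obtain infinite differentiability on $C^\theta$ for every $N$.

The proof in \cite{koyama} uses a finite inclusion--exclusion identity. In its
place we slice the Gaussian measure along finite-dimensional subspaces, as in
the stratification method \cite{dls}. The resulting measures on faces are of
the kind considered in \cite{feyel}. The main estimate is Proposition
\ref{prop:area}: for any finite subsystem of a rough field, the faces of a
given codimension whose contact points are $r$-separated have total area
bounded by a power of $\log(1/r)$. Bump functions enter as in Pitt's proof of
local nondeterminism \cite{pitt}, and the truncation at a logarithmic level is
familiar from Nazarov's work on Gaussian perimeter \cite{nazarov}.

Section \ref{sec:prev} recalls the polyhedral results and fixes notation.
Section \ref{sec:measure} constructs the measures on faces, and Section
\ref{sec:diff} proves the face formula. Section \ref{sec:rough} treats rough
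fields, first for finite subsystems and then in the limit. Section
\ref{sec:order} determines the order of differentiability. The hypotheses on
the examples are checked in the appendix.

\section{Summary of Earlier Work}\label{sec:prev}
Let $\xi$ be a standard normal vector in $\R^d$, and let $\varphi(b)$ be the
probability that $\xi$ lies in the polyhedron
$\{x: a_j\cdot x\leq b_j,\ 1\leq j\leq n\}$. (Our $a_j$ has the opposite sign
to that of \cite{koyama}.) For $J\subset\{1,\dots,n\}$, write $F_J$ for the
face on which the inequalities in $J$ are equalities, and $\alpha_J$ for the
Gram matrix of $(a_j)_{j\in J}$. General position in the sense of
\cite{koyama-module} is stable under small changes of $(a,b)$, and it implies
$\det\alpha_J>0$ whenever $F_J\neq\emptyset$. Under that hypothesis, the main
theorem of \cite{koyama} states that, for $F_J\neq\emptyset$,
\begin{equation}\label{eq:koyama}
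g^J:=\Bigl(\prod_{j\in J}\partial_{b_j}\Bigr)\varphi
=\frac{1}{\sqrt{\det\alpha_J}}\int_{F_J}
\frac{e^{-|x|^2/2}}{(2\pi)^{d/2}}\,d\mathrm{vol}(x).
\end{equation}

We now introduce notation which does not require finiteness. Let $T$ be a
compact metric space, and let $X$ be a centered Gaussian process on $T$ with
continuous paths and covariance $\alpha$. Its Cameron--Martin space
$\cH\subset C(T)$ is the Hilbert space generated by the functions
$a_t=\alpha(t,\cdot)$, with $\langle v,a_t\rangle=v(t)$. We write $|v|$ for its
norm. The closure $\cX$ of $\cH$ in $C(T)$ is the support of the law of $X$
\cite{bogachev}.

A finite set $J\subset T$ is \emph{independent} if
$\alpha_J=(\alpha(s,t))_{s,t\in J}$ is nonsingular. For such $J$ and a function
$f$, let $f^J$ be the element of $\mathrm{span}\{a_t:t\in J\}$ which agrees
with $f$ on $J$. With $f_J$ the vector of values on $J$, put
\[
\langle f,f'\rangle_J=\langle f^J,f'^J\rangle=f_J^\top\alpha_J^{-1}f'_J,
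\qquad |f|_J=|f^J|.
\]
On $\cH$ the map $f\mapsto f^J$ is an orthogonal projection. In particular,
$|f|_J$ increases with $J$. We set $f^\emptyset=0$ and
$\det\alpha_\emptyset=1$. Let $\partial_h$ denote differentiation with respect
to $b$ in the direction $h$. The part of the Pfaffian equation of
\cite{koyama-module} which concerns $b$ can then be written as
\begin{equation}\label{eq:pfaff}
\partial_h g^J=-\langle h,b\rangle_J\,g^J
+\sum_{t\notin J}(h-h^J)(t)\,g^{J\cup\{t\}}.
\end{equation}

For $b\in C(T)$, define
\begin{gather*}
P(b)=\{x\in\cX:x\leq b\},\qquad \varphi(b)=\Pr(X\in P(b)),\\
I(x)=\{t:x(t)=b(t)\},\qquad F_k=\{x\in P(b):\# I(x)=k\}.
\end{gather*}
The elements of $I(x)$ are the \emph{contact points} of $x$. The set $F_k$ is
Borel, and it replaces the union of the open faces of codimension $k$.

Let $\cF$ consist of the finite sets $J\subset T$ with the following property:
for every $\eps>0$ there is an $x\in P(b+\eps)$ such that each point of $J$ is
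within distance $\eps$ of a point where $x\geq b-\eps$. Every finite set of
contact points of an element of $P(b)$ belongs to $\cF$. We say that $P(b)$ is
in \emph{general position of order $k$} if every $J\in\cF$ with $\#J\leq k+1$
is independent. This holds for all $b$ if all sets of at most $k+1$ points are
independent. When $T$ is finite, Farkas' lemma shows that $\cF$ is the family
of sets $J$ with $F_J\neq\emptyset$. Hence the polyhedra of \cite{koyama} are
in general position of every order.

\section{Surface Measures for Faces}\label{sec:measure}
Throughout this section, $k\geq1$ and $P(b)$ is in general position of order
$k$.

Let $s_1,\dots,s_k$ be distinct points forming an independent set. Let
$e_1,\dots,e_k$ be the basis of $\mathrm{span}\{a_{s_i}\}$ with
$e_j(s_i)=\delta_{ij}$, and write $z\cdot e=\sum_jz_je_j$. Then
\[
X=Y+Z\cdot e,\qquad Z=(X(s_1),\dots,X(s_k)),
\]
where $Y$ is independent of $Z$, and $Z$ has a bounded continuous density $p$.
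Choose compact neighborhoods $U_i$ of $s_i$ on which
$\sum_j|e_j-\delta_{ij}|\leq1/3$. They are pairwise disjoint. We call these
data a \emph{chart} $U$. For $\mathbf t\in\prod_iU_i$ we have
\[
D(\mathbf t):=\det(e_j(t_i))\geq(2/3)^k.
\]

For $y\in\cX$, define $M:\R^k\to\R^k$ by
\[
M_i(z)=\max_{U_i}(y+z\cdot e-b).
\]
The map $M-\mathrm{id}$ is $1/3$-Lipschitz in the maximum norm. Thus $M$ is a
bi-Lipschitz bijection, and its inverse is $3/2$-Lipschitz. Wherever $M$ is
differentiable, its Jacobian is $D(\mathbf t)$, with $t_i$ any maximizer in
the definition of $M_i$. Put
\[
z^*=M^{-1}(0),\qquad x^*=y+z^*\cdot e.
\]
These depend continuously on $y$. Inside probabilities and expectations they
are evaluated at $y=Y$.

\begin{lemma}\label{lem:null}
Almost surely, $x^*\in P(b)$ implies $x^*\in F_k$.
\end{lemma}
\begin{proof}
The function $x^*$ has a contact point $t_i$ in each $U_i$. If $x^*\in P(b)$
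has a further contact point $t_{k+1}$, then $\{t_1,\dots,t_{k+1}\}$ is
independent.

Put $K=\max_T\sum_j|e_j|$ and fix $0<\eta<1/(3K)$. Given an independent
$(k+1)$-tuple with $t_i\in U_i$ for $i\leq k$, take $v\in\cH$ with
$v(t_i)=0$ for $i\leq k$ and $v(t_{k+1})=1$. Choose compact neighborhoods
$W_i$ of $t_i$ in $U_i$ on which $|v(\cdot)|\leq\eta$, and a compact
neighborhood $W_{k+1}$ of $t_{k+1}$ on which $v\geq1/2$. Countably many
products $\prod_iW_i$ cover all such tuples. It therefore suffices to show
that $\Pr(Y\in\mathcal N)=0$ for the $F_\sigma$ set
\[
\mathcal N=\Bigl\{x\in\cX:\text{ for some }z,\
\max_{W_i}(x+z\cdot e-b)=0\ \ (1\leq i\leq k+1)\Bigr\}.
\]

Suppose that $x$ and $x+cv$ both lie in $\mathcal N$, with $c>0$. Then for
some $z$ the function $w=cv+z\cdot e$ satisfies
$\min_{W_i}w\leq0\leq\max_{W_i}w$ for all $i$. For $i\leq k$ this gives
$|z_i|\leq\eta c+\|z\|_\infty/3$, so that $\|z\|_\infty\leq3\eta c/2$. For
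$i=k+1$ it gives $c/2\leq K\|z\|_\infty$, a contradiction.

Thus $\mathcal N$ meets each line parallel to $v$ at most once. The
conditional laws of $X$ on these lines have no atoms, so
$\Pr(X\in\mathcal N)=0$. Finally, $Y\in\mathcal N$ if and only if
$X\in\mathcal N$.
\end{proof}

Let $F_k(U)$ be the set of $x\in F_k$ having a contact point
$\tau_i=\tau_i(x)$ in each $\inte U_i$. Define a finite measure $\nu^U$ on it by
\begin{equation}\label{eq:chart}
\int\Psi\,d\nu^U
=\E\Bigl[\Psi(x^*)\frac{p(z^*)}{D(\tau)}\,;\ x^*\in F_k(U)\Bigr].
\end{equation}

Write $\Delta_hf(b)=f(b+h)-f(b)$. If $h_1,\dots,h_k\geq0$ have disjoint
supports, then the indicator of $\{x\leq b'\}$ factors over these supports and
their complement. Taking differences with respect to $b'$, we obtain
\begin{equation}\label{eq:diff}
\Delta_{h_1}\cdots\Delta_{h_k}\mathbf 1\{x\leq b'\}
=\mathbf 1\Bigl\{x\leq b'+\sum_ih_i\Bigr\}
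\prod_i\mathbf 1\{x\not\leq b'\text{ on }\supp h_i\}.
\end{equation}

\begin{lemma}\label{lem:local}
Let $\Psi$ be bounded and continuous on $\cX$, and put
$\varphi_\Psi(b')=\E[\Psi(X);X\leq b']$. Let $h_i\geq0$ be continuous, with
support in $\inte U_i$. As $b'\to b$ in $C(T)$ and
$\eps_1,\dots,\eps_k\downarrow0$,
\[
\frac{\Delta_{\eps_1h_1}\cdots\Delta_{\eps_kh_k}\varphi_\Psi(b')}
{\eps_1\cdots\eps_k}
\longrightarrow\int\Psi\prod_ih_i(\tau_i)\,d\nu^U.
\]
\end{lemma}
\begin{proof}
Fix $y$. Let $M'$ be the map $M$ with $b'$ in place of $b$, and put
\begin{gather*}
d_i(z)=M'_i(z)-\max_{U_i}(y+z\cdot e-b'-\eps_ih_i),\\
A=\{z:0<M'_i(z)\leq d_i(z)\text{ for all }i\},\qquad
T_0=T\setminus\bigcup_i\inte U_i.
\end{gather*}
By \eqref{eq:diff}, the quotient in the lemma is $\E\Lambda(Y)$, where
\[
\Lambda(y)=\frac1{\eps_1\cdots\eps_k}\int_A\Psi(y+z\cdot e)\,p(z)\,
\mathbf 1\{y+z\cdot e\leq b'\text{ on }T_0\}\,dz.
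\]
The number $d_i(z)/\eps_i$ lies between the values of $h_i$ at maximizers of
the two maxima whose difference is $d_i(z)$. In particular, $A$ is contained in
\[
A_0=M'^{-1}\Bigl(\prod_i\bigl(0,\eps_i\|h_i\|_\infty\bigr]\Bigr).
\]
This set has volume at most $(3/2)^k\prod_i\eps_i\|h_i\|_\infty$, and it
shrinks to $z^*$. Hence $\Lambda$ is uniformly bounded, and we only need its
almost sure limit.

If $x^*\notin P(b)$, then $x^*>b$ at some point of $T_0$, and $\Lambda(y)$ is
eventually zero. Otherwise, by Lemma \ref{lem:null}, we may assume that the
only contact points of $x^*$ are $\tau_i\in U_i$, $1\leq i\leq k$. By
compactness, the maximizers on $U_i$ of functions tending uniformly to $x^*-b$
tend to $\tau_i$. Therefore, uniformly on $A_0$, we have
$d_i/\eps_i\to h_i(\tau_i)$, and the Jacobian of $M'$, where it exists, tends
to $D(\tau)$. A change of variables gives
\[
\frac{\mathrm{vol}(A)}{\eps_1\cdots\eps_k}
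\longrightarrow\frac{\prod_ih_i(\tau_i)}{D(\tau)}.
\]
If this limit is zero, then $\Lambda(y)\to0$. If it is not, then
$x^*\in F_k(U)$ and $x^*<b$ on the compact set $T_0$, so the indicator in
$\Lambda(y)$ is eventually $1$ on $A$. Dominated convergence completes the
proof.
\end{proof}

\begin{proposition}\label{prop:measure}
There is a unique measure $\mu_k$ on $F_k$ whose restriction to $F_k(U)$ is
$\sqrt{\det\alpha_{I(x)}}\,\nu^U(dx)$ for every chart $U$. If
$d=\dim\cH<\infty$, then $\mu_k$ is the $(d-k)$-dimensional Hausdorff measure
on $F_k$, weighted by the standard normal density of $\cH$.
\end{proposition}
\begin{proof}
Let $U,U'$ be two charts and let $\pi$ be a permutation of $\{1,\dots,k\}$.
Apply Lemma \ref{lem:local} in both charts, with $h_i$ supported in
$\inte U_i\cap\inte U'_{\pi(i)}$. The difference quotient does not depend on
the chart. Letting the $h_i$ increase to the indicators of these open sets,
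and summing over $\pi$, we see that $\nu^U=\nu^{U'}$ on
$F_k(U)\cap F_k(U')$. By general position, countably many sets $F_k(U)$ cover
$F_k$. This proves the first assertion.

In finite dimension, $y\mapsto x^*$ parametrizes a Lipschitz graph over the
orthogonal complement of $V=\mathrm{span}\{a_{s_i}\}$. Consider a point of
$F_k(U)$ where the parametrization is differentiable. Each functional
$x\mapsto x(\tau_i)$ attains its maximum over the graph there, so the vectors
$a_{\tau_i}$ span the normal space. Put $J=\{s_1,\dots,s_k\}$. The basis
$(e_j)$ of $V$ has Gram matrix $\alpha_J^{-1}$, and
$\langle e_j,a_{\tau_i}\rangle=e_j(\tau_i)$. Hence the area factor of the
graph is
\[
\frac{\sqrt{\det\alpha_{I(x^*)}}}{\sqrt{\det\alpha_J}\,D(\tau)}.
\]
The normal density at $x^*$ is $\sqrt{\det\alpha_J}\,p(z^*)$ times the density
of $Y$ at $y$. The area formula and \eqref{eq:chart} give the second assertion.
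\end{proof}

\section{Derivatives in Directions with Disjoint Supports}\label{sec:diff}
We now combine the charts to obtain the extension of \eqref{eq:koyama}.

\begin{theorem}\label{thm:face}
Let $X$ be a continuous centered Gaussian process on a compact metric space
$T$, let $b\in C(T)$, and suppose that $P(b)$ is in general position of order
$k$. If $h_1,\dots,h_k\in C(T)$ have pairwise disjoint supports, then
\begin{equation}\label{eq:face}
\lim\frac{\Delta_{\eps_1h_1}\cdots\Delta_{\eps_kh_k}\varphi(b')}
{\eps_1\cdots\eps_k}
=\int_{F_k}\frac{\prod_{i=1}^k\sum_{t\in I(x)}h_i(t)}
{\sqrt{\det\alpha_{I(x)}}}\,\mu_k(dx).
\end{equation}
Here $b'\to b$ in $C(T)$, the nonzero numbers $\eps_i$ tend to $0$
independently, and the integral converges absolutely. If general position of
order $k$ holds on a neighborhood of $b$, then
$\partial_{h_1}\cdots\partial_{h_k}\varphi$ exists there, is continuous, and
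is given by this integral.
\end{theorem}
\begin{proof}
We have
\[
\Delta_{h+h'}f(b')=\Delta_hf(b'+h')+\Delta_{h'}f(b'),\qquad
\Delta_{-h}f(b')=-\Delta_hf(b'-h).
\]
Since the base point is allowed to vary, \eqref{eq:face} is additive and odd
in each $h_i$. For the same reason, it suffices to treat $h_i\geq0$ and
$\eps_i>0$.

Each $(s_1,\dots,s_k)\in\prod_i\supp h_i$ has distinct entries. If they form a
set in $\cF$, they are independent, and the tuple has a neighborhood
$\prod_i\inte U_i$ coming from a chart. Otherwise there are $\eps>0$ and open
balls $B_i\ni s_i$ such that no $x\in P(b+\eps)$ satisfies $x\geq b-\eps$
somewhere in every $B_i$. These neighborhoods cover the compact set
$\prod_i\supp h_i$. By a sufficiently fine partition of unity on $T$, we may
assume that this set lies in one of them. In the first case we apply Lemma
\ref{lem:local} with $\Psi=1$. In the second case the integrand in
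\eqref{eq:face} vanishes, and the quotient is eventually zero by
\eqref{eq:diff}.

For the last assertion, the limits of all orders up to $k$ exist throughout
the neighborhood. Letting the $\eps_i$ tend to zero one at a time identifies
them with the iterated derivatives. Letting them tend to zero before $b'\to b$
proves continuity.
\end{proof}

\begin{example}
Take $T=\{1,\dots,n\}$ and $X(j)=a_j\cdot\xi$, and let the $h_i$ be the
indicators of the points of $J$. Theorem \ref{thm:face} and Proposition
\ref{prop:measure} give \eqref{eq:koyama} for all $(a,b)$ near a polyhedron in
general position. If the $a_j$ do not span $\R^d$, the remaining coordinates
integrate to $1$.
\end{example}

\begin{example}
Suppose that $T$ is the disjoint union of nonempty compact sets
$T_1,\dots,T_k$, and that all sets of at most $k+1$ points are independent.
Take $h_i=\mathbf 1_{T_i}$ and $b=\sum_iu_ih_i$. For $b'=b$ and $\eps_i>0$,
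the numerator in \eqref{eq:face} is the probability that
$(\max_{T_1}X,\dots,\max_{T_k}X)$ lies in $\prod_i(u_i,u_i+\eps_i]$. By the
theorem, the quotient converges locally uniformly in $u$ to a continuous
function. Thus these $k$ maxima have a continuous joint density, given by the
face integral.
\end{example}

\section{Pfaffian Equation for Rough Fields}\label{sec:rough}
From now on, $T$ is a compact subset of $\R^N$, rescaled to have diameter at
most $1$. For $0<\gamma\leq1$, the space $C^\gamma(T)$ carries the norm
\[
\|f\|_\gamma=\|f\|_\infty+\sup_{s\neq t}\frac{|f(s)-f(t)|}{|s-t|^\gamma}.
\]
We call $X$ \emph{rough of index $\theta\in(0,1)$} if the following conditions
hold with some constant $C$.
\begin{itemize}
\item[(R1)] $\E(X(s)-X(t))^2\leq C|s-t|^{2\theta}$ for all $s,t\in T$.
\item[(R2)] $\sup_t\|a_t\|_{\beta_0}<\infty$ for some $\beta_0\in(\theta,1]$.
\item[(R3)] For every $t\in T$ and $0<r\leq1$ there is a nonnegative
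$\chi\in\cH$ with $|\chi|\leq Cr^{-\theta}$, such that $\chi(s)=1$ for
$|s-t|\leq r$ and $\chi(s)=0$ for $|s-t|>2r$.
\end{itemize}
The appendix verifies them for the fields named in the introduction. We assume
them in the rest of the paper. Constants may depend on the field, on H\"older
exponents and on the orders $k,m$. They never depend on $b$ or on the finite
subsets of $T$ under consideration.

Let $d(t,J)$ be the distance from $t$ to $J$, with $d(t,\emptyset)=1$. Let
$\sep J$ be the smallest distance between two points of $J$, with $\sep J=1$
if $\#J\leq1$. Let $\sigma(t,J)$ be the distance in $\cH$ from $a_t$ to
$\mathrm{span}\{a_s:s\in J\}$. For $t\notin J$ we have
\begin{equation}\label{eq:sigma}
\det\alpha_{J\cup\{t\}}=\sigma(t,J)^2\det\alpha_J,\qquad
c\,d(t,J)^\theta\leq\sigma(t,J)\leq C\,d(t,J)^\theta.
\end{equation}
The upper bound follows from (R1) and the boundedness of $\alpha$. For the
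lower bound, take $\chi$ from (R3) with $r=d(t,J)/3$. It is orthogonal to
$a_s$ for $s\in J$, so $1=\langle\chi,a_t\rangle\leq|\chi|\,\sigma(t,J)$.

Thus every finite set is independent, and Theorem \ref{thm:face} applies for
all $b$ and $k$. Condition (R1) also gives $\|v\|_\theta\leq C|v|$ for
$v\in\cH$.

\begin{lemma}\label{lem:interp}
Let $k\geq0$ and $\beta\in(\theta,1]$. There are $C,\eta>0$ such that, for
$\#J\leq k$ and $t\notin J$,
\begin{align}
|f|_J&\leq C\|f\|_{C^\theta(J)},\label{eq:int1}\\
|(f-f^J)(t)|&\leq C\|f\|_\beta\,\sigma(t,J)\,d(t,J)^\eta.\label{eq:int2}
\end{align}
\end{lemma}
\begin{proof}
Write $\sigma=\sigma(t,J)$, $d=d(t,J)$ and $u=a_t-a_t^J$. Then $|u|=\sigma$ and
\begin{equation}\label{eq:update}
f^{J\cup\{t\}}=f^J+\frac{(f-f^J)(t)}{\sigma^2}\,u.
\end{equation}
Since $f-f^J$ vanishes on $J$,
\[
|(f-f^J)(t)|\leq\bigl(\|f\|_{C^\theta(J\cup\{t\})}+C|f|_J\bigr)d^\theta.
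\]
With \eqref{eq:sigma} and \eqref{eq:update}, this proves \eqref{eq:int1} by
induction.

For \eqref{eq:int2}, we may assume $\beta\leq\beta_0$. Put
$\eta_0=\min(\beta-\theta,\theta)$ and $\eta_{j+1}=\eta_j^2/\theta$. We claim
that $\|f^J\|_{\theta+\eta_j}\leq C\|f\|_\beta$ when $\#J=j$. This is clear for
$j=0$. If it holds for $j$, then, with $\kappa=\eta_j/\theta\leq1$,
\begin{equation}\label{eq:int3}
|(f-f^J)(t)|\leq C\|f\|_\beta\,d^{\theta+\eta_j}
\leq C\|f\|_\beta\,\sigma^{1+\kappa}.
\end{equation}
Applying the claim to $a_t$ and using (R2), we get
$\|u\|_{\theta+\eta_j}\leq C$. We also have $\|u\|_\theta\leq C\sigma$.
Interpolation between these bounds gives
$\|u\|_{\theta+\eta_{j+1}}\leq C\sigma^{1-\kappa}$. By \eqref{eq:update} and
\eqref{eq:int3}, the claim holds for $j+1$. Now \eqref{eq:int3} gives
\eqref{eq:int2} with $\eta=\eta_k$.
\end{proof}

\subsection{The Finite Case}
Let $S\subset T$ be finite. In this subsection we restrict $X$ to $S$, so that
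it is a standard normal vector for the inner product
$\langle\cdot,\cdot\rangle_S$ on $\R^S$. Let $p_S$ be its density, and put
$\varphi_S(b)=\Pr(X\leq b\text{ on }S)$. This is a smooth function of $b$.

For $J\subset S$, let $\nu^J$ be the measure $p_S(x)\,dx_{S\setminus J}$ on
$\{x\in\R^S:x\leq b,\ x_J=b_J\}$. Its mass $g^J$ is the derivative of
$\varphi_S$ with respect to the $b(t)$, $t\in J$. Translating the domain of
integration gives
\begin{equation}\label{eq:shift}
\partial_vg^J=-\int\langle v,x\rangle_S\,\nu^J(dx).
\end{equation}
If $v$ vanishes on $J$, we also have
$\partial_vg^J=\sum_{t\in S\setminus J}v(t)g^{J\cup\{t\}}$. Applying the first
formula to $h^J$ and the second to $h-h^J$ proves \eqref{eq:pfaff} for this
system.

For each $\rho\in\{1,1/2,1/4,\dots\}$, fix a maximal $\rho/8$-separated subset
of $T$. The closed balls of radius $\rho/8$ about its points cover $T$. We
call them balls of \emph{level} $\rho$; there are at most $C\rho^{-N}$ of
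them. For each such ball $B$, let $\chi_B$ be given by (R3), with the center
and radius of $B$. If two balls $B,B'$ of level $\rho$ contain points $t\in B$
and $t'\in B'$ with $|t-t'|\geq\rho$, then $\chi_B$ vanishes on $B'$.

Fix $r\in\{1/2,1/4,\dots\}$ and put $L=\log(1/r)$. Let $W(x)$ be the largest
absolute value of the following linear forms on $\R^S$:
\[
x(t);\qquad
\frac{x(s)-x(t)}{|s-t|^\theta}\quad(|s-t|\geq r);\qquad
\rho^\theta\langle\chi_B,x\rangle_S\quad(B\text{ of level }\rho\geq r).
\]
By (R1) and (R3), each form has variance at most $C$. Hence
$W(x)\leq C|x|_S$. In the $L^2$ metric, the forms can be covered by
$(C/(r\eps))^C$ balls of radius $\eps$ for $0<\eps\leq1$. Dudley's entropy
bound therefore gives $\E W(X)\leq C\sqrt L$, and Gaussian concentration gives
\begin{equation}\label{eq:W}
\E\,e^{cW(X)^2}\leq r^{-C}.
\end{equation}
See \cite{adler} for these two inequalities. We write $\sum_{k,r}$ for the sum
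over $J\subset S$ with $\#J=k$ and $\sep J\geq r$.

\begin{lemma}\label{lem:crude}
There are $c',C>0$, independent of $S$, $b$ and $r$, such that
$\sum_{k,r}\int e^{c'W^2}d\nu^J\leq r^{-C}$.
\end{lemma}
\begin{proof}
For $k=0$ this follows from \eqref{eq:W}. Let $k\geq1$. The points of each $J$
in the sum lie in balls $B_1,\dots,B_k$ of level $r$, one in each, and
$\chi_i:=\chi_{B_i}$ equals $\delta_{ij}$ on $B_j$. There are at most
$Cr^{-kN}$ such tuples of balls, so we may fix one.

Decompose $X=Y+Z\cdot\chi$, with $Y$ orthogonal to $\chi_1,\dots,\chi_k$ for
$\langle\cdot,\cdot\rangle_S$. Then $Z$ is independent of $Y$. By Hadamard's
inequality, its density satisfies
\[
p_Z(z)\leq Cr^{-k\theta}e^{-|z\cdot\chi|_S^2/2}.
\]
For $J=\{t_1,\dots,t_k\}$ with $t_i\in B_i\cap S$, we have
$X(t_i)=Y(t_i)+Z_i$. Thus, with $z_i=b(t_i)-Y(t_i)$,
\[
\int e^{c'W^2}d\nu^J
=\E\bigl[e^{c'W(Y+z\cdot\chi)^2}p_Z(z)\,;\ Y+z\cdot\chi\leq b\bigr].
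\]
On the event in this expectation, $t_i$ maximizes $Y-b$, and hence $X-b$, on
$B_i\cap S$. These maximizers are almost surely unique, since $\alpha_S$ is
nonsingular. The events belonging to different $J$ are therefore almost
surely disjoint.

Moreover, $W(Y+z\cdot\chi)^2\leq2W(Y)^2+C|z\cdot\chi|_S^2$. For small $c'$,
the sum over these $J$ is consequently at most
\[
Cr^{-k\theta}\,\E\,e^{2c'W(Y)^2}\leq Cr^{-k\theta}\,\E\,e^{2c'W(X)^2},
\]
where we used Jensen's inequality conditionally on $Y$. Now apply
\eqref{eq:W}.
\end{proof}

Lemma \ref{lem:crude} loses a power of $r$. We use it only to discard large
values of $W$, and obtain a logarithmic bound by adding one contact point at a
time.

\begin{proposition}\label{prop:area}
For $k,m\geq0$, uniformly in $S$, $b$ and $r\in\{1/2,1/4,\dots\}$,
\begin{equation}\label{eq:area}
\sum\nolimits_{k,r}\sqrt{\det\alpha_J}\,(1+|b|_J)^m\,g^J
\leq C\bigl(\log(1/r)\bigr)^{(3k+m)/2}.
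\end{equation}
Consequently, for every $\eta>0$, uniformly in $S$ and $b$,
\begin{equation}\label{eq:area2}
\sum_{J\subset S,\ \#J=k}\sqrt{\det\alpha_J}\,(\sep J)^\eta(1+|b|_J)^m\,g^J
\leq C_\eta.
\end{equation}
\end{proposition}
\begin{proof}
Put $A_k=\sum_{k,r}\sqrt{\det\alpha_J}\,g^J$. Split each integral below at
$W=K\sqrt L$, where $K$ is a large constant. Above this level,
$(1+W)^m\leq Cr^{c'K^2/2}e^{c'W^2}$. Since $\det\alpha_J$ is bounded, Lemma
\ref{lem:crude} gives
\begin{equation}\label{eq:trunc}
\sum\nolimits_{k,r}\sqrt{\det\alpha_J}\int(1+W)^m\,d\nu^J
\leq CL^{m/2}(A_k+1).
\end{equation}

Fix a set $J$ in this sum and a level $\rho\geq r$. By volume comparison, the
points $t\in S$ with $\rho\leq d(t,J)<2\rho$ meet at most $C$ balls $B$ of
level $\rho$. For each of these balls, $\chi_B$ vanishes on $J$. Since
$\chi_B\geq0$, equation \eqref{eq:shift} yields
\[
\sum_{t\in B\cap S}g^{J\cup\{t\}}
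\leq\sum_{t\in S\setminus J}\chi_B(t)\,g^{J\cup\{t\}}
=\partial_{\chi_B}g^J\leq\rho^{-\theta}\int W\,d\nu^J.
\]
On the other hand, \eqref{eq:sigma} gives
$\sqrt{\det\alpha_{J\cup\{t\}}}\leq C\rho^\theta\sqrt{\det\alpha_J}$ when
$d(t,J)<2\rho$. The two powers of $\rho$ cancel.

Every set counted in $A_{k+1}$ arises in this way, and there are at most $CL$
levels. By \eqref{eq:trunc} with $m=1$, we obtain
$A_{k+1}\leq CL^{3/2}(A_k+1)$. Since $A_0\leq1$, it follows that
$A_k\leq CL^{3k/2}$.

If $\sep J\geq r$, then \eqref{eq:int1} shows that $|b|_J=|x|_J\leq CW(x)$ on
the support of $\nu^J$. Thus \eqref{eq:trunc} implies \eqref{eq:area}. To get
\eqref{eq:area2}, group the sets according to $r\leq\sep J\leq2r$ and sum over
$r$.
\end{proof}

We next iterate \eqref{eq:pfaff}. A \emph{coefficient} is a family
$q=(q_J(b))$, indexed by the finite subsets of $T$, in which $q_J$ is a
polynomial in $b_J$. Define
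\begin{equation}\label{eq:L}
(\mathcal L_hq)_J=\partial_hq_J-\langle h,b\rangle_J\,q_J
+\sum_{t\in J}(h-h^{J\setminus\{t\}})(t)\,q_{J\setminus\{t\}},
\end{equation}
and put $G^S_b[q]=\sum_{J\subset S}q_J(b)\,g^J$. Then \eqref{eq:pfaff} becomes
\begin{equation}\label{eq:dual}
\partial_hG^S_b[q]=G^S_b[\mathcal L_hq].
\end{equation}

A \emph{test coefficient} $\psi$ is independent of $b$, is supported on sets
of one cardinality, is continuous in the points of $J$, and vanishes when
$\sep J$ is sufficiently small. An example is $\mathbf 1_\emptyset$, which is
$1$ on the empty set and $0$ elsewhere. It satisfies
$G^S_b[\mathbf 1_\emptyset]=\varphi_S(b)$.

\begin{lemma}\label{lem:coef}
Let $\psi$ be a test coefficient, $\beta\in(\theta,1]$ and $m\geq0$. There are
$C,\eta>0$ such that, for $h_1,\dots,h_m\in C^\beta(T)$, the coefficient
$q=\mathcal L_{h_m}\cdots\mathcal L_{h_1}\psi$ satisfies
\begin{equation}\label{eq:coef}
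|q_J(b)|\leq C\sqrt{\det\alpha_J}\,(\sep J)^\eta(1+|b|_J)^m
\prod_{i=1}^m\|h_i\|_\beta.
\end{equation}
Hence $G^S_b[q]$ is bounded uniformly in $S$ and $b$. Moreover, for $m\geq1$,
\begin{equation}\label{eq:uniform}
|\partial_{h_m}\cdots\partial_{h_1}\varphi_S(b)|
\leq C\|h_1\|_\infty\prod_{i=2}^m\|h_i\|_\beta.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:L}, $q_J$ is a signed sum of a bounded number of products. Each
product belongs to a chain $J_0\subset\dots\subset J_\ell=J$, where
$\ell\leq m$ and $J_j=J_{j-1}\cup\{t_j\}$. It consists of $\psi_{J_0}$, one
factor $(h_i-h_i^{J_{j-1}})(t_j)$ for each step, and factors of the forms
$\langle h_i,b\rangle_{J_j}$ and $\langle h_i,h_{i'}\rangle_{J_j}$. Every
$h_i$ occurs exactly once.

Take $\eta$ from Lemma \ref{lem:interp}. We have
$|\psi_{J_0}|\leq C\sqrt{\det\alpha_{J_0}}(\sep J_0)^\eta$ by
\eqref{eq:sigma}. We bound the steps by \eqref{eq:int2}, and the inner
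products by \eqref{eq:int1} and $|b|_{J_j}\leq|b|_J$. Since
\[
\sqrt{\det\alpha_{J_0}}\prod_j\sigma(t_j,J_{j-1})=\sqrt{\det\alpha_J},
\qquad
\sep J_0\prod_jd(t_j,J_{j-1})\leq\sep J,
\]
we obtain \eqref{eq:coef}. The bound on $G^S_b[q]$ follows from
\eqref{eq:area2}.

If $\psi=\mathbf 1_\emptyset$, then $h_1$ occurs only through the factor
$h_1(t_1)$, whose absolute value is at most
$C\|h_1\|_\infty\sigma(t_1,\emptyset)$. Together with \eqref{eq:dual}, this
gives \eqref{eq:uniform}.
\end{proof}

\subsection{The Continuous Case}
For the full system, with $F_k$, $I(x)$ and $\mu_k$ taken at $b$, we put
\[
G_b[q]=q_\emptyset\,\varphi(b)
+\sum_{k\geq1}\int_{F_k}\frac{q_{I(x)}(b)}{\sqrt{\det\alpha_{I(x)}}}\,\mu_k(dx).
\]
The case $m=1$ of the next theorem is the Pfaffian equation \eqref{eq:pfaff}
in weak form.

\begin{theorem}\label{thm:pfaff}
Let $X$ be rough of index $\theta$, let $b\in C(T)$, and let
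$h_1,\dots,h_m\in C^\beta(T)$, where $m\geq1$ and $\theta<\beta\leq1$. For
every test coefficient $\psi$,
\[
\partial_{h_m}\cdots\partial_{h_1}G_b[\psi]
=G_b[\mathcal L_{h_m}\cdots\mathcal L_{h_1}\psi],
\]
and all the integrals converge absolutely. In particular, with
$q=\mathcal L_{h_m}\cdots\mathcal L_{h_1}\mathbf 1_\emptyset$,
\begin{equation}\label{eq:all}
\partial_{h_m}\cdots\partial_{h_1}\varphi(b)
=\sum_{k=1}^m\int_{F_k}
\frac{q_{I(x)}(b)}{\sqrt{\det\alpha_{I(x)}}}\,\mu_k(dx).
\end{equation}
If $S_n\subset T$ are increasing finite sets with dense union, then this
derivative is the limit of the corresponding derivatives of $\varphi_{S_n}$.
It therefore also satisfies the bound \eqref{eq:uniform}.
\end{theorem}
\begin{proof}
By continuity of the paths, $\varphi_{S_n}\to\varphi$ pointwise on $C(T)$. Fix
$b$ and $k\geq1$, and let $\Omega\subset T^k$ be the set of tuples with
distinct entries. Let $\Gamma_n$ be the measure on $\Omega$ which gives mass
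$g^J$, computed for $S_n$, to each ordering of each $k$-element set
$J\subset S_n$. Let $\Gamma$ be the measure obtained from
$(\det\alpha_{I(x)})^{-1/2}\mu_k(dx)$ by summing over the orderings of $I(x)$.

We first show that $\Gamma_n\to\Gamma$ vaguely on $\Omega$. Let
$f_1,\dots,f_k$ be Lipschitz functions with disjoint supports. By
\eqref{eq:uniform} at order $k+1$,
\[
\int\prod_if_i(t_i)\,d\Gamma_n
=\partial_{f_1}\cdots\partial_{f_k}\varphi_{S_n}(b)
=\eps^{-k}\Delta_{\eps f_1}\cdots\Delta_{\eps f_k}\varphi_{S_n}(b)+O(\eps),
\]
uniformly in $n$. Let $n\to\infty$ and then $\eps\downarrow0$. By Theorem
\ref{thm:face}, the left side tends to $\int\prod_if_i(t_i)\,d\Gamma$. In
particular, the $\Gamma_n$ are uniformly bounded on compact subsets of
$\Omega$. Every function in $C_c(\Omega)$ is a uniform limit of linear
combinations of such products, supported in a fixed compact subset of
$\Omega$. Vague convergence follows.

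Now let $q$ be any coefficient as in Lemma \ref{lem:coef}. It defines a
continuous function on $\Omega$. By \eqref{eq:coef}, and by \eqref{eq:area2}
with exponent $\eta/2$,
\[
\sup_n\int_\Omega|q|\,(\sep)^{-\eta/2}\,d\Gamma_n<\infty.
\]
The same bound holds for $\Gamma$, by lower semicontinuity under vague
convergence. Thus $q$ is $\Gamma$-integrable, and the region $\{\sep<r\}$
contributes $O(r^{\eta/2})$ to its integral against each of these measures.
Since $\{\sep\geq r\}$ is compact, $\int q\,d\Gamma_n\to\int q\,d\Gamma$.
Dividing by $k!$ and summing over the finitely many relevant $k$, we get
\[
G_b^{S_n}[q]\longrightarrow G_b[q]\qquad\text{for every }b\in C(T).
\]

Finally, for $h\in C^\beta(T)$, equation \eqref{eq:dual} and the uniform bound
on $G^S_b[\mathcal L_h\mathcal L_hq]$ give
\[
\bigl|G^{S_n}_{b+\eps h}[q]-G^{S_n}_b[q]-\eps\,G^{S_n}_b[\mathcal L_hq]\bigr|
\leq C\eps^2.
\]
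Passing to the limit shows that $\partial_hG_b[q]=G_b[\mathcal L_hq]$. The
theorem follows by induction on $m$.
\end{proof}

\begin{example}
Suppose that $X$ is rough and has unit variance. Write $I(x)=\{t\}$ on $F_1$
and $I(x)=\{s,t\}$ on $F_2$. For $m=2$, equation \eqref{eq:all} reads
\begin{align*}
\partial_h^2\varphi(b)
={}&-\int_{F_1}b(t)h(t)^2\,d\mu_1\\
&+\int_{F_2}
\frac{(1-\alpha(s,t))(h(s)^2+h(t)^2)-(h(s)-h(t))^2}{\sqrt{1-\alpha(s,t)^2}}
\,d\mu_2.
\end{align*}
General position alone does not imply this formula. Let
$X(t)=\xi_1\cos t+\xi_2\sin t$ on the circle, and take $h=1$ and a constant
$b=u>0$. Then $P(b)$ is a disc, which is in general position of every order,
and $F_2$ is empty. The formula would give $\varphi''=-u\varphi'$. In fact
$\varphi=1-e^{-u^2/2}$, so $\varphi''=-u\varphi'+e^{-u^2/2}$. The additional
term comes from the curvature of the circle.
\end{example}

\section{Order of Differentiability}\label{sec:order}
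In \eqref{eq:uniform} one direction is measured only in the supremum norm, and
by symmetry we may choose which one. This lets us go below the exponent
$\theta$.

\begin{theorem}\label{thm:sharp}
Let $X$ be rough of index $\theta$, let $m\geq1$, and let $0<\gamma\leq1$.
\begin{itemize}
\item[(i)] If $\gamma>(1-1/m)\theta$, then for every $b\in C(T)$ the map
$h\mapsto\varphi(b+h)$ is $m$ times continuously Fr\'echet differentiable on
$C^\gamma(T)$.
\item[(ii)] If $T$ is a cube, $b\in C^\theta(T)$ and $\gamma<(1-1/m)\theta$,
then this map is not of class $C^m$ on any neighborhood of $0$ in
$C^\gamma(T)$.
\end{itemize}
In particular, when $T$ is a cube, $\varphi$ is of class $C^\infty$ on
$C^\gamma(T)$ if and only if $\gamma\geq\theta$.
\end{theorem}
\begin{proof}
(i) By the inclusions between H\"older spaces, we may assume
$\gamma\leq\theta$. Choose $\beta\in(\theta,1]$ with
$\delta:=m\gamma-(m-1)\beta>0$. Extend $h\in C^\gamma(T)$ to $\R^N$, mollify
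at the scales $2^{-j}$, and take successive differences. This gives a
uniformly convergent series $h=\sum_{j\geq0}h^{(j)}$ with
\[
\|h^{(j)}\|_\infty\leq C2^{-j\gamma}\|h\|_\gamma,\qquad
\|h^{(j)}\|_\beta\leq C2^{j(\beta-\gamma)}\|h\|_\gamma.
\]

Write $\varphi_n=\varphi_{S_n}$, with $S_n$ as in Theorem \ref{thm:pfaff}. Let
$1\leq\ell\leq m$ and $\|h_i\|_\gamma\leq1$, and expand the derivative
$D^\ell\varphi_n(b)(h_1,\dots,h_\ell)$ by multilinearity. Consider a term with
indices $j_1,\dots,j_\ell$, and let $j$ be the largest of them. In
\eqref{eq:uniform}, use the supremum norm for a factor with index $j$. The
term is then bounded by
\[
C2^{-j\gamma}\,2^{j(\ell-1)(\beta-\gamma)}\leq C2^{-j\delta}.
\]
Applying \eqref{eq:uniform} at order $\ell+1$, with first direction $b-b'$, we
see that the term changes by at most $C2^{jm}\|b-b'\|_\infty$ when $b$ is
replaced by $b'$. Hence the forms $D^\ell\varphi_n(b)$ on $C^\gamma(T)$ are
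uniformly bounded, and
\begin{gather*}
\|D^\ell\varphi_n(b)-D^\ell\varphi_n(b')\|\leq\omega(\|b-b'\|_\infty),\\
\omega(s)=C\sum_{j\geq0}(j+1)^m\min(2^{-j\delta},2^{jm}s).
\end{gather*}
Here $\omega(s)\to0$ as $s\to0$.

Each term of the expansion converges as $n\to\infty$, by Theorem
\ref{thm:pfaff}. By dominated convergence, $D^\ell\varphi_n(b)$ converges
pointwise to a bounded multilinear form $\Phi_\ell(b)$, with the same modulus
of continuity. Put $\Phi_0=\varphi$. The mean value inequality for $\varphi_n$
passes to the limit and gives
\[
\|\Phi_{\ell-1}(b+h)-\Phi_{\ell-1}(b)-\Phi_\ell(b)(h,\cdot)\|
\leq\|h\|_\gamma\,\omega(\|h\|_\infty).
\]
This proves (i).

(ii) Here $m\geq2$. Put $f(u)=\varphi(b+u)$ for $u\in\R$. This function is
differentiable by (i), and it is nondecreasing. It is log-concave, because
Gaussian measures are log-concave. It is positive, because (R3) provides a
strictly positive function in $\cH$, so that the open set $\{x<b+u\}$ meets
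the support of $X$. Since $f(0)<1$ and $f(u)\to1$ as $u\to\infty$,
log-concavity implies $f'(0)>0$.

Choose $\theta'<\theta$ with $m\gamma<(m-1)\theta'$. For small $r>0$, put
$A=r^{\theta'}$ and $h_r(t)=A\cos(t_1/r)$, where $t_1$ is the coordinate along
an edge of the cube. Then $\|h_r\|_\gamma\leq CAr^{-\gamma}\to0$. Every point
of $T$ is within $2\pi r$ of a point where $h_r=A$, and of a point where
$h_r=-A$. Let $w_r$ be the modulus of continuity of $X-b$ at distance
$2\pi r$. For each integer $j$,
\[
\{X\leq b-|j|A\}\subset\{X\leq b+jh_r\}\subset\{X\leq b-|j|A+w_r\}.
\]
Take $\theta''\in(\theta',\theta)$. By (R1) and Kolmogorov's continuity
theorem, $\|X-b\|_{\theta''}$ has finite moments of all orders. Markov's
inequality gives $\Pr(w_r>\eps A)=o(A)$ for each $\eps>0$. Therefore, for
fixed $j$,
\[
\varphi(b+jh_r)=f(0)-f'(0)|j|A+o(A).
\]
The $m$-th difference of $|j|$ at the nodes $j=-1,0,\dots,m-1$ has absolute
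value $2$. Hence
\[
|\Delta_{h_r}^m\varphi(b-h_r)|=(2f'(0)+o(1))A.
\]
If the map were of class $C^m$ near $0$, the left side would be
\[
O(\|h_r\|_\gamma^m)=O\bigl(A\,r^{(m-1)\theta'-m\gamma}\bigr)=o(A).
\]
This contradicts $f'(0)>0$.

For the last assertion, if $\gamma\geq\theta$ then (i) applies for every $m$.
If $\gamma<\theta$, then (ii) applies at $b=0$ for large $m$.
\end{proof}

\appendix
\section{Verification of (R1)--(R3)}
\noindent\emph{Stationary fields.}
Suppose that the spectral density $f$ of $X$ lies between two positive
multiples of $(1+|\lambda|)^{-N-2\theta}$. This class is preserved by
rescaling the parameter. It includes the Mat\'ern field of smoothness $\theta$
and, for $N=1$ and $\theta=1/2$, the Ornstein--Uhlenbeck process.

Condition (R1) follows from
$\int\min(1,r^2|\lambda|^2)f(\lambda)\,d\lambda\leq Cr^{2\theta}$. Condition
(R2) holds for $\theta<\beta_0<\min(2\theta,1)$, since then
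$\int|\lambda|^{\beta_0}f(\lambda)\,d\lambda<\infty$.

For (R3), fix a smooth $\chi_0\geq0$ which is $1$ on the unit ball and
vanishes outside the ball of radius $2$. Put $\chi(s)=\chi_0((s-t)/r)$, and
write $\chi(s)=\int e^{is\cdot\lambda}\hat\chi(\lambda)\,d\lambda$. By the
Cauchy--Schwarz inequality,
\[
\Bigl|\sum_jc_j\chi(s_j)\Bigr|^2
\leq\mathrm{Var}\Bigl(\sum_jc_jX(s_j)\Bigr)\int\frac{|\hat\chi|^2}{f}\,d\lambda.
\]
Thus the restriction of $\chi$ to $T$ belongs to $\cH$, and its squared norm
is at most the last integral. Since
$|\hat\chi(\lambda)|\leq Cr^N(1+r|\lambda|)^{-2N-2}$, that integral is at most
$Cr^{-2\theta}$.

\medskip\noindent\emph{Fractional Brownian fields.}
Let $\alpha(s,t)=\frac12(|s|^{2\theta}+|t|^{2\theta}-|s-t|^{2\theta})$, and
suppose $0\notin T$. Conditions (R1) and (R2) are immediate, with
$\beta_0=\min(2\theta,1)$. The spectral representation has kernel
$e^{is\cdot\lambda}-1$ and density $c|\lambda|^{-N-2\theta}$, so the preceding
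argument applies to functions which vanish at the origin. Multiply
$\chi_0((s-t)/r)$ by a fixed smooth nonnegative function which is $1$ on $T$
and $0$ at the origin. The bound on the Fourier transform is unchanged, and
(R3) follows.

\end{document}
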